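# Exact Modal Clustering of Smoothly Distributed Multivariate Data in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahl (2009) gave an exact algorithm for the maximum *a posteriori* (MAP) clustering in a class of univariate product partition models and left the multivariate case open. This paper gives a deterministic algorithm for any fixed dimension and fixed hyperparameters. Suppose the $n$ observations are independent, with uniformly smooth and positive densities on a box. For the normal-normal and gamma-gamma Dirichlet process mixture models, the algorithm returns an exact MAP clustering, except with probability smaller than every power of $1/n$. Its expected cost is $O(n)$ real-number operations. The data need not have any cluster structure, and the population optimum need not be unique or nondegenerate. For the normal-normal model, a version holds for unbounded data whose tails are lighter than the kernel's. The method also finds an exact $k$-means optimum, for fixed $k$, in expected linear time. This applies to arbitrary bounded points perturbed by Gaussian noise of any fixed variance.

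**Keywords:** Dirichlet process mixture model, exact algorithm, $k$-means, maximum a posteriori clustering, product partition model, smoothed analysis

## 1 Introduction

This paper is concerned with computing the global mode of a posterior clustering distribution from multivariate data. For univariate data, Dahl (2009) showed that the clusters of a modal partition can be taken to be intervals, so that dynamic programming finds the mode in $O(n^2)$ operations. He identified the restriction to one dimension as a limitation of the method.

The geometric part of his argument does extend. The MAP clusters of conjugate models are separated by hyperplanes in the space of sufficient statistics, and in the normal model their number stays bounded for bounded data (Rajkowski 2019; Rajkowski and Noble 2019). One can therefore enumerate separated partitions, as Inaba et al. (1994) and Hwang et al. (1999) do for related objectives. For $k$ clusters in $d$ dimensions, however, the exponent of $n$ grows with $dk$. The bound of Inaba et al. for $k$-means is $O(n^{dk+1})$, and that problem is NP-hard in the plane when $k$ is part of the input (Mahajan et al. 2012).

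Other methods give different guarantees. Search and integer programming methods for MAP clustering (Daumé 2007; Flaherty et al. 2019) have no polynomial time bound when run to optimality. Coresets give approximate $k$-means solutions in linear time (Har-Peled and Mazumdar 2004). Lloyd's method takes polynomial time on randomly perturbed data, but finds a local optimum (Arthur et al. 2011). Convex relaxations are exact when the clusters are well separated (Awasthi et al. 2015).

Theorem 1 below shows that, for independent and smoothly distributed data in a fixed model, the exact optimum can be found in $O(n)$ operations with high probability. This is the order needed to read the data. The dimension and the number of clusters affect the constant, which is very large, but not the exponent. To my knowledge, no earlier exact method for either problem has an exponent free of the number of clusters without a separation or stability assumption on the clusters.

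The difficulty is that nothing is assumed about the population objective. The classical analysis of $k$-means requires a unique optimum with a nonsingular Hessian (Pollard 1982). This already fails for spherically symmetric data, where sampling noise selects the winner from a continuum of population optima. The main step of the proof, Theorem 3, shows that the noise leaves only a bounded expected number of serious competitors at every scale. The use of randomness to isolate an optimum goes back to Mulmuley et al. (1987) and Beier and Vöcking (2006), and Grill et al. (2018) count near-maximizers in a similar spirit for a Brownian path. Here isolation is obtained by moving observations away from proposed cluster boundaries by a statistically undetectable amount.

Section 2 describes the models and states the result. Section 3 presents the algorithm and establishes its validity and cost. Section 4 verifies its conditions for specific models, and Section 5 concludes. Two appendices contain the probabilistic arguments.

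## 2 Product Partition Models and Smooth Data

### 2.1 Conjugate Dirichlet Process Mixture Models

Let $y_1,\dots,y_n\in\mathbb R^d$. In a product partition model (Hartigan 1990), a partition $\pi$ of $\{1,\dots,n\}$ has posterior probability

$$p(\pi\mid y)\propto\prod_{S\in\pi}f(y_S)\,h(S).$$

A Dirichlet process mixture (DPM) model with mass parameter $\eta_0$ has cohesion $h(S)=\eta_0\Gamma(|S|)$, and $f(y_S)$ is the marginal likelihood of one cluster (Quintana and Iglesias 2003). Multivariate versions of two of Dahl's models are considered.

- In the *normal-normal model*, the kernel is $N(\theta,\sigma^2I)$ and $\theta\sim N(\mu,\tau^2I)$.
- In the *gamma-gamma model*, the coordinates are independent gamma variables with known shape $a$. Their rates have independent gamma priors with shape $a_0$ and rate $\nu$.

### 2.2 Assumptions on the Data

The data need not come from the fitted model or be identically distributed.

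**Condition 1.** The observations are independent. The density $p_i$ of $y_i$ may depend on $n$ and vanishes outside $\Omega$, which is either $\mathbb R^d$ or a fixed closed box. Uniformly in $i$ and $n$:

1. each partial derivative of $p_i$ is bounded on $\Omega$;
2. $p_i$ is bounded away from zero on each compact subset of $\Omega$;
3. $(1+|y|)^Ap_i(y)$ is bounded for each $A$.

Examples include uniform data on a box and samples from any finite mixture of nondegenerate normal distributions. Another example is the perturbation model of Spielman and Teng (2004) with a fixed noise level:

$$y_i=c_i+\rho Z_i,\qquad Z_i\sim N(0,I),\tag{1}$$

where $\rho>0$ and the $c_i$ are arbitrary points of a fixed bounded set. The observations in (1) may also be conditioned to lie in a box.

### 2.3 Main Result

Cost is counted in real-number operations: arithmetic, comparisons, integer parts, and evaluations of elementary functions, $\log\Gamma$ and its derivative. An event has *overwhelming probability* if it fails with probability $O(n^{-A})$ for every $A$.

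**Theorem 1.** Fix $d$ and the hyperparameters, and assume Condition 1. In each case below there is a deterministic algorithm with the stated property.

**(a)** Let $\Omega$ be a box. Take the normal-normal model, or the gamma-gamma model with $\Omega\subset(0,\infty)^d$. The algorithm returns a MAP clustering with overwhelming probability, and its expected cost is $O(n)$.

**(b)** Take the normal-normal model with $\Omega=\mathbb R^d$. Suppose $E\exp(b|y_i|^2)$ is uniformly bounded for some $b>1/(2\sigma^2)$, as in (1) with $\rho<\sigma$. With probability tending to one, the algorithm returns a MAP clustering at cost $O(n)$.

**(c)** Take the normal-normal model with $\Omega=\mathbb R^d$, and fix $\gamma>0$. Outside an event of probability tending to zero, the algorithm returns a MAP clustering at cost $O(n)$ whenever some MAP clustering has at least $\gamma n$ items in every cluster.

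**(d)** Fix $k$, and let $\Omega$ be of either type. With overwhelming probability the algorithm returns a partition into at most $k$ clusters with the least within-cluster sum of squares. Its expected cost is $O(n)$.

In cases (a), (b) and (d) there is also a test of cost $O(n^{d^2+d+2})$ that is passed with probability tending to one. For every data set in $\Omega^n$ that passes it, the output is optimal.

The algorithm may depend on $\Omega$ and on the constants in the assumptions, but it does not know the $p_i$. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or the data and may change from line to line. Throughout, $n$ is assumed large, since bounded $n$ can be handled by enumeration.

## 3 Mode-Finding Procedure

### 3.1 Class of Models

Let $J(\pi)$ be the score to be maximized. It is assumed to be a function of the cluster statistics $T_S=n^{-1}\sum_{i\in S}(1,y_i)$, computable from boundedly many such statistics at bounded cost.

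For $x=(x_1,\dots,x_k)$ with $x_j\in\mathbb R^{d+1}$, put

$$\ell_j(y;x)=x_j\cdot(1,y),\qquad M_x(y)=\max_j\ell_j(y;x).$$

The last $d$ coordinates of $x_j$ are its *slope*. The *label* of $y$ is the smallest $j$ attaining the maximum. The points with a given label form a *cell*.

Suppose we are given a fixed finite family of closed cubes, called *charts*. They have a common side length of at most one, but may have different dimensions. Each chart carries a number $k$ and a map $u\mapsto x(u)$, which may depend on $n$ but not on the data. Let $\pi(u)$ be the partition of the data by labels under $x(u)$. Let $T(u)=(T_1(u),\dots,T_k(u))$ be its statistics, with zero for an unused label. Define

$$F(u)=\frac1n\sum_{i=1}^nM_{x(u)}(y_i),$$

and let $F^*$ be the maximum of $F$ over all charts. A point $u$ is *$\alpha$-optimal* if $F(u)\ge F^*-\alpha$.

**Condition 2.** The maps $x(u)$ can be evaluated at bounded cost. They and each of their partial derivatives are bounded uniformly in $n$. The $k$ slopes of $x(u)$ are at least $c$ apart. Finally, $F(u)\le J(\pi(u))$ for all $u$.

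**Definition 1 (Stable Data).** The data are *stable* if $F^*=\max_\pi J(\pi)$ and the following hold for all $\alpha\le c$. Every $\alpha$-optimal point gives each of its labels to at least $cn$ observations. Any two $\alpha$-optimal points of the same chart satisfy

$$|u-u'|\le C\big(\sqrt\alpha+|T(u)-T(u')|\big).\tag{2}$$

Inequality (2) says that nearly optimal parameters are nearly determined by the clusters they produce. It permits many different optimal clusterings. Section 4 shows that all data in a box are stable for the two DPM models.

### 3.2 Algorithm

Let $D=\lceil n^{\varepsilon_0}\rceil$, where $\varepsilon_0>0$ is a sufficiently small constant depending on $d$ and the charts. Exponents written as $D^{O(1)}$ never depend on $\varepsilon_0$. Put

$$Q=\Omega\cap[-D,D]^d,\qquad L=D^{6d+4},\qquad \zeta=n^{-1/(2d)},\qquad \omega(v)=\sqrt{v/n+1/n^2}.$$

Write $P_n$ for the empirical measure, $\bar P$ for the measure with density $\bar p=n^{-1}\sum_ip_i$, and $|\Delta|$ for the volume of a set $\Delta$.

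The algorithm uses a polynomial density estimate. Divide $Q$ into congruent *bins* with sides between $\zeta/2$ and $\zeta$. For each bin, store its observations and their moments up to order $d+1$ about its center. Let $\psi_1,\psi_2,\dots$ be the tensor Legendre polynomials, orthonormal on $Q$, of degree at most $D^2$ in each coordinate. Let $\hat c_j$ be the sample average of $\psi_j$, computed after replacing $\psi_j$ in each bin by its Taylor polynomial of degree $d+1$. Let $\hat P$ be the signed measure on $Q$ with density $\hat p=\sum_j\hat c_j\psi_j$.

**Definition 2 (Regular Data).** The data are *regular* if they lie in $Q$, no $d+1$ of them lie on a hyperplane, and every $d$-dimensional closed simplex $\Delta\subset Q$ satisfies

$$|P_n(\Delta)-\hat P(\Delta)|\le D^{5d+2}\,\omega(|\Delta|).\tag{3}$$

**Lemma 1.** The bins and $\hat p$ can be computed at cost $O(n)$, and regularity can be tested at cost $O(n^{d^2+d+2})$. Under Condition 1, with overwhelming probability the data are regular and every simplex $\Delta\subset Q$ satisfies

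$$|P_n(\Delta)-\bar P(\Delta)|\le D\,\omega(|\Delta|).\tag{4}$$

The proof is in Appendix 6.

These bounds extend to piecewise affine functions. Suppose $g$ is affine on each of $O(1)$ polyhedra partitioning $Q$, each defined by $O(1)$ open or closed half-spaces. Suppose also that $|g|\le b$ and that $g$ vanishes outside a set of volume $v$. For $t>0$, each of the sets $\{g>t\}$ and $\{g<-t\}$ can be cut into $O(1)$ simplices, up to boundaries containing $O(1)$ observations. Integration over $t$ shows that, for regular data, (3) and (4) respectively give

$$\Big|\int_Q g\,d(P_n-\hat P)\Big|\le CbD^{5d+2}\omega(v),\qquad \Big|\int_Q g\,d(P_n-\bar P)\Big|\le CbD\,\omega(v).\tag{5}$$

**Lemma 2.** Assume Condition 2 and regular data. Let $B$ be a subcube of a chart, with center $u_0$ and side $r\ge1/n$. Given $T(u_0)$, one can compute at cost $D^{O(1)}$ a number $V(B)$ such that

$$\Big|V(B)-\max_BF\Big|\le e(r):=Lr^{3/2}n^{-1/2}.$$

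*Proof.* Let $j_0(y)$ be the label of $y$ under $x(u_0)$. For $u\in B$ put

$$g_u(y)=M_{x(u)}(y)-\ell_{j_0(y)}(y;x(u)).$$

Then

$$F(u)=\sum_jx_j(u)\cdot T_j(u_0)+\int g_u\,dP_n.$$

Define $F_B(u)$ by replacing $P_n$ with $\hat P$ in the last integral only.

On $Q$, each $\ell_j$ changes by at most $CrD$ between $u_0$ and $u$. Hence $0\le g_u\le CrD$. Moreover, $g_u$ vanishes unless two of the functions $\ell_j(y;x(u_0))$ are within $CrD$ of each other. Because the slopes are separated, this confines its support to a set of volume $CrD^d$. By (5),

$$|F(u)-F_B(u)|\le CrD^{5d+3}\omega(CrD^d)\le e(r)/2.$$

It remains to maximize $F_B$ to accuracy $e(r)/2$, which is at least $Ln^{-2}/2$. Replace $x(u)$ by its tensor Chebyshev interpolant of degree $D$. Condition 2 and Jackson's theorem make the interpolation error at most $n^{-3}$. Since $|\hat p|\le D^{O(1)}$, the resulting change in $F_B$ is at most $D^{O(1)}n^{-3}$.

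As a function of $x$, $F_B$ is a known linear function plus $\int_QM_x\hat p$. Up to null sets, each cell meets $Q$ in a union of $O(1)$ simplices with disjoint interiors. Treat their vertices as additional unknowns. The requirement that they give such a decomposition, with nonnegative orientations, is a semialgebraic condition of bounded complexity. Under that condition, the integral is a polynomial in the vertices and $x$.

Thus the question of whether the approximated $F_B$ exceeds a given value on $B$ is an existential sentence over the reals. It has $O(1)$ variables and $O(1)$ polynomials of degree $D^{O(1)}$. Such a sentence can be decided in $D^{O(1)}$ operations (Basu et al. 2006, Chapter 13). Bisection with $O(\log n)$ questions completes the computation. □

**Algorithm for Finding the Mode.**

1. If an observation lies outside $Q$, report failure. Otherwise compute the bins and $\hat p$. Take the charts as the current cubes.
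2. Let $r$ be the side of the current cubes. Compute $V(B)$ for each, and retain those with $V(B)\ge\max_{B'}V(B')-2e(r)$.
3. If $r\ge2/n$, bisect each retained cube in every coordinate and return to Step 2.
4. For each retained cube, with center $u_0$, call $y_i$ *ambiguous* if two of the numbers $\ell_j(y_i;x(u_0))$ differ by at most $Lr$. Keep the labels of the other observations. List all labelings of the ambiguous observations that are produced by some $x\in\mathbb R^{k(d+1)}$.
5. Return the listed partition with the largest score $J$.

The labelings in Step 4 are determined by the faces of a hyperplane arrangement in a space of fixed dimension. They can therefore be listed at a cost polynomial in the number of ambiguous observations. In particular, the algorithm costs at most $n^{O(1)}$ on every input.

**Theorem 2.** Assume Condition 2. If the data are regular and $F^*=\max J$, the algorithm returns a maximizer of $J$. Every retained cube of side $r$ contains a $4e(r)$-optimal point.

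*Proof.* Let $u^*$ maximize $F$. By Lemma 2, a current cube containing $u^*$ has $V\ge F^*-e(r)$, while all current cubes have $V\le F^*+e(r)$. By induction, a cube containing $u^*$ is retained at every stage. Any retained cube then has $V\ge F^*-3e(r)$, which gives the second assertion.

Consider a final cube containing $u^*$. Between its center and $u^*$, each $\ell_j(y_i;\cdot)$ changes by at most $CrD<Lr/2$. Only ambiguous observations can change label, so $\pi(u^*)$ is listed. Finally, $J(\pi(u^*))\ge F^*=\max J$. □

### 3.3 Efficiency

The cost depends on how many cubes are retained. Let $\mathcal E$ be the event that the data are stable and regular and satisfy (4).

**Theorem 3 (Isolation at Every Scale).** Assume Conditions 1 and 2. For $L/n\le s\le1/D$, put

$$\alpha(s)=s^{3/2}n^{-1/2}D^{-2}.$$

Let $N(s)$ be the least number of sets of diameter $s$ that cover the $\alpha(s)$-optimal points. Then $E[N(s)\mathbf 1_{\mathcal E}]\le C$, uniformly in $s$.

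The proof is in Appendix 7. The exponent has a simple explanation. A slab of width $s$ contains about $ns$ observations. They can be moved away from its midplane by nearly $\sqrt{s/n}$ with almost no change in the law of the sample. This gives an advantage of nearly $s\sqrt{s/n}$ to clusterings with a boundary on that plane. The accuracy of Lemma 2 has the same order, up to a power of $D$.

**Theorem 4.** Under Conditions 1 and 2, the algorithm costs at most $Cn+R_n$, where $E[R_n\mathbf 1\{\text{the data are stable}\}]=o(n)$.

*Proof.* Step 1 and writing the output cost $O(n)$. Let $R_n$ be the remaining cost. By Lemma 1 and the worst-case bound $n^{O(1)}$, stable data outside $\mathcal E$ contribute $o(1)$ to the expectation. It is therefore enough to work on $\mathcal E$.

At side $r$, take $s=L^2r$. If $s>1/D$, there are only $D^{O(1)}$ cubes of that side. Otherwise Theorem 3 applies, and $4e(r)\le\alpha(s)$. A set of diameter $s$ meets $L^{O(1)}$ cubes of side $r$. By Theorem 2, at most $L^{O(1)}N(s)$ cubes are retained. There are $O(\log n)$ stages, so the expected number of cubes examined on $\mathcal E$ is $D^{O(1)}$.

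To compute $T(u_0)$, use the stored count and sum for each bin that meets none of the hyperplanes $\ell_j=\ell_l$. Inspect the observations of the other bins individually. There are $O(D^d\sqrt n)$ bins. The inspected observations lie in $O(1)$ slabs of width $C\zeta$, so by (5) there are at most $n\zeta D^{O(1)}$ of them. Each cube therefore costs $n^{1-1/(2d)}D^{O(1)}$.

The ambiguous observations in Step 4 are located in the same way. They lie in slabs of width $CL/n$, so by (5) they number $D^{O(1)}$. Their labelings can be listed and scored at cost $D^{O(1)}$ by updating $T(u_0)$. Altogether,

$$E[R_n\mathbf 1_{\mathcal E}]\le n^{1-1/(2d)}D^{O(1)},$$

which is $o(n)$ when $\varepsilon_0$ is small. □

## 4 Specific Models

This section proves Theorem 1 by verifying Condition 2 and stability.

### 4.1 A General Criterion for DPM Models

Let $\mathcal O\supset\Omega$ be open and convex. Suppose that, apart from a term free of $\pi$,

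$$\log p(\pi\mid y)=\sum_{S\in\pi}\Psi\Big(|S|,\sum_{i\in S}y_i\Big),$$

where $\Psi$ is convex on the cone $\{(m,\xi):m>0,\ \xi/m\in\mathcal O\}$. Assume that $\Psi$ and its gradient can be evaluated at bounded cost. Put

$$\varphi_n(w,\xi)=n^{-1}\Psi(nw,n\xi)-w(\log n-1),\qquad J(\pi)=\sum_{S\in\pi}\varphi_n(T_S).$$

The maximizers of $J$ are the MAP clusterings.

**Proposition 5.** Suppose that $\varphi_n$ converges locally uniformly, with all derivatives, to

$$\varphi(w,\xi)=w\Lambda(\xi/w)+w\log w,$$

where $\Lambda$ has a positive definite Hessian on $\mathcal O$. Fix $\gamma>0$ and a compact convex set $K\subset\mathcal O$. There are charts satisfying Condition 2 for which the data are stable whenever some MAP clustering has all cluster sizes at least $\gamma n$ and all cluster means in $K$.

*Proof.* Merging two clusters of such a MAP clustering, with means $\bar y$ and $\bar y'$, changes $J$ by at least

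$$2\gamma\log2-C|\bar y-\bar y'|^2-o(1).$$

Its means are therefore at least some $c$ apart.

For each $k\le1/\gamma$, consider the compact set of $u=(u_1,\dots,u_k)$, with $u_j=(w_j,\xi_j)$, such that $w_j\in[\gamma,1]$ and the points $\xi_j/w_j$ lie in $K$ and are at least $c$ apart. Cover it by finitely many small cubes on which $w_j\ge\gamma/2$ and the points $\xi_j/w_j$ remain distinct and in $\mathcal O$. These cubes are the charts. Define $x(u)$ by

$$\ell_j(y;x(u))=\nabla\varphi_n(u_j)\cdot(1,y)+\sum_{l=1}^k\big[\varphi_n(u_l)-\nabla\varphi_n(u_l)\cdot u_l\big].$$

The derivative bounds in Condition 2 follow from the convergence of $\varphi_n$. The slopes converge to $\nabla\Lambda(\xi_j/w_j)$. They are separated because $\nabla\Lambda$ is continuous and injective.

For any labeling with statistics $T_1,\dots,T_k$, the average of the assigned values $\ell_j(y_i;x(u))$ is

$$\sum_j\big[\varphi_n(u_j)+\nabla\varphi_n(u_j)\cdot(T_j-u_j)\big].\tag{6}$$

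Set $\varphi_n(0)=0$. The $j$th term of (6) is at most $\varphi_n(T_j)-c\min\{1,|T_j-u_j|^2\}$. For $T_j\ne0$, this follows from convexity and uniform strong convexity near $u_j$. For $T_j=0$, it follows because the term converges to $-w_j$. Consequently,

$$F(u)\le J(\pi(u))-c\sum_j\min\{1,|T_j(u)-u_j|^2\}.\tag{7}$$

This completes Condition 2.

Take $u$ to be the statistics of the given MAP clustering. Then (6) gives $F(u)\ge\max J$, so $F^*=\max J$. By (7), every $\alpha$-optimal point with $\alpha$ small satisfies $|u-T(u)|\le C\sqrt\alpha$. This gives (2), and shows that each label has at least $\gamma n/4$ observations. □

### 4.2 Normal-Normal Model

Translate so that $\mu=0$, and put $\kappa=\sigma^2/\tau^2$. Here $\mathcal O=\mathbb R^d$ and

$$\Psi(m,\xi)=\frac{|\xi|^2}{2\sigma^2(m+\kappa)}-\frac d2\log\Big(1+\frac m\kappa\Big)+\log\Gamma(m)+\log\eta_0 .$$

Each term is convex. Stirling's formula holds uniformly on small complex neighborhoods of compact subsets of $\{w>0\}$. It therefore gives the convergence required by Proposition 5, including that of the derivatives, with $\Lambda(y)=|y|^2/(2\sigma^2)$.

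The next lemma is a uniform, light-tailed form of a bound of Rajkowski (2019). György et al. (2003) prove a population analogue for entropy-constrained quantizers.

**Lemma 3.** Suppose $n^{-1}\sum_i\exp(b|y_i|^2)\le C_1$, where $b>1/(2\sigma^2)$. Then every MAP cluster has at least $\gamma n$ items and a mean of norm at most $C$. The constants depend only on $b$, $C_1$, $d$ and the hyperparameters.

*Proof.* The sample second moment is bounded. If the largest MAP cluster has size $m'$, the total of $\Psi$ over the clusters is thus at most $n\log m'+Cn$. The one-cluster partition attains at least $n\log n-Cn$. Hence $m'\ge cn$. If $\xi'$ is the sum of the largest cluster, it follows that $\theta'=\xi'/(m'+\kappa)$ is bounded.

Merge another cluster, of size $m$ and mean $\bar y$, into the largest. The identity

$$\frac{|\xi|^2}{m+\kappa}=\max_\theta\big\{2\theta\cdot\xi-(m+\kappa)|\theta|^2\big\},$$

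applied to the merged cluster with the trial value $\theta'$, shows that the quadratic terms lose at most $m|\bar y-\theta'|^2/(2\sigma^2)$. The terms involving $\log(1+m/\kappa)$ lose nothing, by subadditivity. Also,

$$\frac{\Gamma(m+m')}{\Gamma(m)\Gamma(m')}\ge\Big(\frac{m'}m\Big)^m .\tag{8}$$

Since the merger cannot raise the posterior probability,

$$\log(n/m)\le C+\frac{(|\bar y|+C)^2}{2\sigma^2}.$$

Jensen's inequality gives $b|\bar y|^2\le\log(C_1n/m)$. As $b>1/(2\sigma^2)$, these two inequalities bound both $|\bar y|$ and $n/m$. □

When $\Omega$ is a box, the hypothesis of Lemma 3 holds for all data. Proposition 5, Lemma 1 and Theorems 2 and 4 then give the normal-normal case of Theorem 1(a). The test is the test of regularity.

For Theorem 1(b), decrease $b$ slightly, keeping it above $1/(2\sigma^2)$. The independent variables $\exp(b|y_i|^2)$ then have a uniformly bounded moment of order greater than one. By the weak law of large numbers, the hypothesis of Lemma 3 holds with probability tending to one, for a suitable $C_1$. It can be added to the test at cost $O(n)$. The cost assertion follows from Theorem 4 and Markov's inequality.

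For Theorem 1(c), the sample second moment is at most $C$ with probability tending to one. A cluster of size at least $\gamma n$ then has $|\bar y|^2\le C/\gamma$, so Proposition 5 applies directly.

### 4.3 Gamma-Gamma Model

Here $\mathcal O=(0,\infty)^d$ and

$$\Psi(m,\xi)=\sum_{l=1}^d\log\frac{\nu^{a_0}\,\Gamma(a_0+am)}{\Gamma(a_0)(\nu+\xi_l)^{a_0+am}}+\log\Gamma(m)+\log\eta_0 .$$

Each summand is the logarithm of $E[\phi^{am}e^{-\phi\xi_l}]$ under the prior on the rate $\phi$, and so is convex. Stirling's formula gives the required convergence with $\Lambda(y)=a\sum_l(\log a-1-\log y_l)$.

Let $\Omega\subset(0,\infty)^d$ be a box. Given any subset of the data, each posterior gamma distribution has shape at least $a_0$ and a ratio of shape to rate between $c$ and $C$. The one-step predictive densities on $\Omega$ therefore lie between $c$ and $C$. Consequently, for disjoint $S$ and $S'$, both $\log f(y_S)$ and $\log\{f(y_{S\cup S'})/f(y_{S'})\}$ are $O(|S|)$.

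Comparison with the one-cluster partition again gives a largest MAP cluster of size $m'\ge cn$. By (8), any other MAP cluster has a size $m$ with $m\log(m'/m)\le Cm$. All sizes are thus at least $\gamma n$ for a constant $\gamma$. Proposition 5 with $K=\Omega$ completes Theorem 1(a).

### 4.4 The $k$-Means Criterion

Assume $k\ge2$. For $u=(\theta_1,\dots,\theta_k)$ put

$$\ell_j(y;x(u))=2\theta_j\cdot y-|\theta_j|^2,\qquad J(\pi)=\frac1n\sum_{S\in\pi}|S|\,|\bar y_S|^2 .$$

Maximizing $J$ minimizes the within-cluster sum of squares. If the clusters of $\pi(u)$ have proportions $w_j$ and means $\bar y_j$, then

$$F(u)=J(\pi(u))-\sum_jw_j|\theta_j-\bar y_j|^2 .\tag{9}$$

Also $F(u)=n^{-1}\sum_i|y_i|^2-W(u)$, where $W(u)=n^{-1}\sum_i\min_j|y_i-\theta_j|^2$.

Fix $k$ balls in $\Omega$ with a common radius $r_1$ and centers more than $10r_1$ apart. With overwhelming probability, each contains at least $cn$ observations and the sample fourth moment is at most $C$. Add these requirements to the test, and suppose that they hold.

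Any $k-1$ points are all farther than $5r_1$ from the center of one of the balls. Adding that center lowers $W$ by at least $15cr_1^2=:2c_1$. Hence, if $W(u)\le\min W+c_1$, deleting any center of $u$ raises $W$ by at least $c_1$.

For such a $u$ we have $w_j|\theta_j|^2\le C$, so the center of the largest cluster is bounded. Reassigning another cluster $j$ to that center costs at most $C\sqrt{w_j}$, by the fourth moment bound. Thus all $w_j\ge c$, and all centers are bounded. Reassigning cluster $j$ to $\theta_l$ costs at most $C|\theta_j-\theta_l|$, so the centers are also separated.

Cover the resulting compact set of parameters by small cubes on which the centers remain separated. Condition 2 holds, and $F^*=\max J$. By (9), an $\alpha$-optimal point with $\alpha\le c_1$ has $|\theta_j-\bar y_j|\le C\sqrt\alpha$. The means are Lipschitz functions of $T(u)$ on the range in question, so (2) holds. The data are stable, and Theorem 1(d) follows.

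## 5 Conclusion

The exact univariate method of Dahl (2009) rests on the ordering of the line. For independent, smoothly distributed data in a fixed dimension, sampling noise can take the place of that ordering. It isolates the best clustering at every scale, and a search based on this fact costs no more, in order of magnitude, than reading the data.

The result concerns complexity, and no claim is made that the algorithm is practical. Its constants depend on the dimension, the number of clusters and the smoothness bounds, and some come from a compactness argument. Discrete data, such as those of Dahl's binomial-beta model, are not covered. For the normal-normal model, unbounded data with tails as heavy as the kernel's are covered only through the cluster-size hypothesis of Theorem 1(c).

## 6 Appendix: Proof of Lemma 1

*Cost.* Each observation is placed in its bin, and added to the moments of that bin, at bounded cost. There are $O(D^d\sqrt n)$ bins and $O(D^{2d})$ basis polynomials. The coefficients $\hat c_j$ therefore cost a further $\sqrt nD^{O(1)}=o(n)$ operations.

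*Testing.* General position can be checked at cost $O(n^{d+1})$. Regard the vertices of a positively oriented simplex as $d(d+1)$ real variables. The signs of $O(n)$ polynomials of bounded degree determine whether it lies in $Q$ and which observations it contains. For each of the $n+1$ possible counts, the square of (3) is a polynomial inequality of degree $D^{O(1)}$.

All realizable sign patterns of $N$ polynomials of degree at most $\delta$ in $v$ variables can be listed in $N^{v+1}\delta^{O(v)}$ operations (Basu et al. 2006, Chapter 13). Thus (3) can be decided at cost $n^{d^2+d+1}D^{O(1)}$.

*Proof of (4).* By Condition 1, all observations lie in $Q$ with overwhelming probability, and they are almost surely in general position. Rounding the coefficients of half-spaces gives a fixed list of $n^{O(1)}$ sets with the following property: every simplex in $Q$ lies between two listed sets whose volumes differ by at most $1/n$.

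For a listed set $A$, the variable $P_n(A)$ has variance at most $C\omega(|A|)^2$ and independent summands bounded by $1/n\le\omega(|A|)$. By Bernstein's inequality, it deviates from its mean by more than $D\omega(|A|)/4$ with probability at most $2e^{-cD}$. A union bound and the bound on $\bar p$ give (4).

*Proof of (3).* The basis polynomials satisfy $|\psi_j|\le CD^d|Q|^{-1/2}\le CD^d$ on $Q$. By Markov's inequality for polynomials, their derivatives of order $d+2$ are at most $D^{O(1)}$. The Taylor replacement therefore changes each coefficient by at most $D^{O(1)}\zeta^{d+2}\le n^{-1/2}$. Hoeffding's inequality now gives, with overwhelming probability,

$$\max_j\Big|\hat c_j-\int_Q\psi_j\bar p\Big|\le CD^{d+1}n^{-1/2}.$$

The sides of $Q$ are at most $2D$, and $\bar p$ has bounded derivatives of every order. By Jackson's theorem, $\bar p$ is within $1/n$ on $Q$ of a polynomial of degree $D^2$ in each coordinate. Orthogonal projection onto these polynomials has norm at most $CD^{4d}$ for the supremum norm. Hence

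$$\sup_Q|\hat p-\bar p|\le CD^{4d+1}n^{-1/2}.$$

It follows that $|\hat P(\Delta)-\bar P(\Delta)|\le CD^{4d+1}|Q|^{1/2}\omega(|\Delta|)$. Together with (4), this proves (3). □

## 7 Appendix: Proof of Theorem 3

It is enough to treat one chart. Write $\alpha=\alpha(s)$. Steps 1 and 2 show that an $\alpha$-optimal point is determined, to within $Cs$, by the positions of its cluster boundaries. Steps 3 and 4 bound the expected number of such positions. All $o(\cdot)$ terms are uniform in $s$.

**Step 1: Local geometry.** On $\mathcal E$, each cell of an $\alpha$-optimal point has $P_n$-mass at least $c$. By (5), it has $\bar P$-mass at least $c/2$. By Condition 1, its intersection with $\Omega$ and a fixed large ball then has volume bounded below.

Thus $x(u)$ lies in a set $\mathcal X$ defined by three closed requirements: a bound on $x$, a lower bound on the distances between slopes, and this lower bound on the cell volumes. The volumes are continuous in $x$ when the slopes are distinct, so $\mathcal X$ is compact. It does not depend on $n$.

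For each $x^\circ\in\mathcal X$ we choose below a closed ball $\mathcal N$ about $x^\circ$, independent of $n$ and $s$. Finitely many of these balls cover $\mathcal X$. It therefore suffices to count the $\alpha$-optimal points in

$$U=\{u:x(u)\in\mathcal N\}.$$

For a pair $e=\{j,l\}$, let $H_e$ be the hyperplane $\ell_j=\ell_l$ at $x^\circ$. Let

$$K_e=\{y\in\Omega:\ell_j(y;x^\circ)=\ell_l(y;x^\circ)=M_{x^\circ}(y)\}.$$

This set is convex. Call the pair *adjacent* if $K_e$ has dimension $d-1$.

Suppose $e$ is adjacent. Both cells have positive volume in $\Omega$, so $H_e$ meets the interior of $\Omega$. Choose a point in the relative interior of $K_e$. It lies in the interior of $\Omega$. No third function attains the maximum there. If one did, it would agree with $\ell_j$ and $\ell_l$ on all of $H_e$. The three slopes would be distinct and collinear, and the cell of the middle one would lie in $H_e$. This contradicts $x^\circ\in\mathcal X$.

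Take orthonormal coordinates $(z,q)\in\mathbb R^{d-1}\times\mathbb R$ centered at the chosen point, with the $q$-axis normal to $H_e$ and pointing toward cell $l$. Fix a small cube $\Pi_e\subset\Omega$, centered at the origin of these coordinates. The cubes of different adjacent pairs can be taken to be disjoint. If they and $\mathcal N$ are small enough, then for all $x\in\mathcal N$,

$$M_x(y)=\ell_j(y;x)+\beta_e(x)\big(q-\lambda_e(z;x)\big)_+\qquad\text{on }\Pi_e.\tag{10}$$

Here $\beta_e(x)>0$, and the graph of the affine function $\lambda_e(\cdot;x)$ is the hyperplane $\ell_j=\ell_l$ at $x$. Both depend continuously on $x$. We may assume that $|\lambda_e(z;x)|$ is at most one quarter of the side of $\Pi_e$ throughout its base.

Write $\lambda(x)$ for the tuple of these affine functions over all adjacent pairs. Let $\|\cdot\|$ be the largest Euclidean norm of their coefficient vectors. For $d=1$, integrals in $z$ below mean evaluation at a single point.

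**Step 2: The boundaries determine the parameter.** For $x,x'\in\mathcal N$, let $Z$ be the set of points that receive different labels. We first show that, for any $\varepsilon>0$, the ball $\mathcal N$ can be made so small that

$$\int_Z(1+|y|)\,\bar p(y)\,dy\le\varepsilon|x-x'|+C\|\lambda(x)-\lambda(x')\|.\tag{11}$$

Consider the part of $Z$ with label $j$ under $x$ and label $l$ under $x'$. If $e=\{j,l\}$ is adjacent, this part lies between the two graphs. Their distance above $z$ is at most $(1+|z|)\|\lambda(x)-\lambda(x')\|$. The decay of $\bar p$ gives the second term of (11).

For any pair, the part in question lies in

$$\big\{y:|\ell_j(y;x)-\ell_l(y;x)|\le C|x-x'|(1+|y|)\big\}.\tag{12}$$

Summing over spherical shells shows that its contribution outside a sufficiently large fixed ball is an arbitrarily small multiple of $|x-x'|$. Inside that ball and $\Omega$, the part lies within any prescribed distance $\varepsilon'$ of $K_e$ once $\mathcal N$ is small, and it is empty if $K_e$ is empty.

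If $e$ is not adjacent and $K_e$ is nonempty, then $K_e$ lies in a hyperplane perpendicular to $H_e$. The part then lies in two nearly perpendicular slabs, of widths $2\varepsilon'$ and $C|x-x'|$. Its volume in the ball is at most $C\varepsilon'|x-x'|$. This proves (11).

Now work on $\mathcal E$. Let $u,u'\in U$ be $\alpha$-optimal, with $\|\lambda(x(u))-\lambda(x(u'))\|\le s$, and put $\delta=|u-u'|$. By (12), $|Z\cap Q|\le C\delta D^d$. Apply (5) to $(1+|y|_1)\mathbf 1_Z$, where $|\cdot|_1$ is the $\ell^1$ norm, and use (11). This gives

$$|T(u)-T(u')|\le C\varepsilon\delta+Cs+CD^2\omega(C\delta D^d).$$

Since $s\ge L/n\ge D^{d+4}/n$, the last term is at most $\varepsilon\delta+C_\varepsilon s$. Also $\sqrt\alpha\le s$. Inequality (2) now yields $\delta\le C\varepsilon\delta+C_\varepsilon s$, where the first constant does not depend on $\varepsilon$. Choosing $\varepsilon$ small, we conclude that

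$$|u-u'|\le Cs.\tag{13}$$

If there are no adjacent pairs, this finishes the proof.

**Step 3: A perturbation that favors given boundaries.** Let $\varepsilon_1\in(0,1/2)$ be a constant chosen below. Take a regular grid of tuples $\lambda$, with spacing a fixed multiple of $\varepsilon_1s$, such that every tuple is within $\varepsilon_1s$ of a grid point. Keep the grid points that are within $\varepsilon_1s$ of $\lambda(x)$ for some $x\in\mathcal N$. There are $n^{O(1)}$ of them.

For such a grid point, let $A_\lambda$ be the event that $\mathcal E$ holds and some $\alpha$-optimal $u\in U$ has $\|\lambda(x(u))-\lambda\|\le\varepsilon_1s$. By (13), it remains to prove that

$$\sum_\lambda P(A_\lambda)\le C.\tag{14}$$

Let $g$ be the odd function equal to $\min(v,1-v)$ for $v\in[0,1]$ and to zero for $v>1$. Put $G(v)=\int_v^\infty g$. Then $G$ is Lipschitz, vanishes outside $[-1,1]$, and satisfies $0\le G\le G(0)=1/4$. Set

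$$t=D^{-1}\sqrt{s/n},\qquad\text{so that}\qquad t/s\le1/D\quad\text{and}\quad\alpha=ts/D.$$

Fix $\lambda$. Define a map $\Phi$ that is the identity outside the cubes $\Pi_e$ and, on each of them, is

$$\Phi(z,q)=\Big(z,\ q+t\,g\Big(\frac{q-\lambda_e(z)}s\Big)\Big).$$

This is a piecewise affine bijection of $\Omega$. It moves only points in the slabs $\{|q-\lambda_e(z)|\le s\}\cap\Pi_e$, and it maps each slab onto itself. Let $F^\Phi$ be the objective computed from $\Phi(y_1),\dots,\Phi(y_n)$.

For $x\in\mathcal N$, the function $(M_x\circ\Phi-M_x)/t$ is bounded by $C$, is affine on $O(1)$ polyhedra, and has support of volume $O(s)$. On $\mathcal E$, (5) shows that its integrals under $P_n$ and $\bar P$ differ by at most $CD\omega(Cs)=o(s)$.

On $\Pi_e$, this function equals $\partial_qM_x\cdot g((q-\lambda_e(z))/s)$, except within vertical distance $t$ of the graph of $\lambda_e(\cdot;x)$. The exceptional set has volume $O(t)=o(s)$. Replacing $\bar p(z,q)$ by $\bar p(z,\lambda_e(z))$ changes the integral by $O(s^2)=o(s)$. Now integrate in $q$, using (10) and $\int g=0$. On $\mathcal E$, uniformly in $u\in U$,

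$$F^\Phi(u)-F(u)=ts\,\big\{I(x(u))+o(1)\big\},\tag{15}$$

where

$$I(x)=\sum_e\beta_e(x)\int\bar p(z,\lambda_e(z))\,G\Big(\frac{\lambda_e(z;x)-\lambda_e(z)}s\Big)\,dz.$$

The sum is over adjacent pairs, and each integral is over the base of $\Pi_e$.

Put $m_e=\tfrac14\beta_e(x^\circ)\int\bar p(z,\lambda_e(z))\,dz$. By Condition 1, $m_e\ge c_2>0$, where $c_2$ depends on $x^\circ$ and the cubes but not on $\varepsilon_1$ or $\mathcal N$. Shrink $\mathcal N$ so that $|\beta_e(x)-\beta_e(x^\circ)|\le\varepsilon_1$ throughout it. If $\|\lambda(x)-\lambda\|\le\varepsilon_1s$, then

$$I(x)\ge\sum_em_e-C\varepsilon_1 .$$

Suppose instead that $\|\lambda(x)-\lambda\|>Rs$, with $R$ large. For some $e$, the affine function $(\lambda_e(\cdot;x)-\lambda_e)/s$ has coefficient norm greater than $R$. It takes values in $[-1,1]$ on a part of the base of measure at most $C/R$. Hence

$$I(x)\le\sum_em_e-c_2+C\varepsilon_1+C/R .$$

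Choose $\varepsilon_1$ small and $R$ large so that these two bounds differ by at least $c_2/2$.

For any data set, let $\hat u$ be the lexicographically first maximizer of its objective over the compact set $U$. Let $W_\lambda$ be the set of data sets for which $\|\lambda(x(\hat u))-\lambda\|\le Rs$.

On $A_\lambda$, there is a point $u\in U$ with boundaries within $\varepsilon_1s$ of $\lambda$ that trails any competitor by at most $\alpha=o(ts)$. By (15), the perturbation gives it an advantage of at least $c_2ts/3$ over every point of $U$ with boundaries farther than $Rs$ from $\lambda$. No such point can maximize $F^\Phi$ over $U$. Therefore

$$A_\lambda\subset\big\{(\Phi(y_1),\dots,\Phi(y_n))\in W_\lambda\big\}.\tag{16}$$

**Step 4: The perturbation is undetectable.** Let $p_i'$ be the density of $\Phi(y_i)$, and let $P'$ be the law of the perturbed sample. Outside the slabs, $p_i'=p_i$. Inside them, the Jacobian of $\Phi$ is $1\pm t/s$, and $\log p_i$ is uniformly Lipschitz. Thus

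$$|\log(p_i'/p_i)|\le Ct/s\le C/D$$

on a set of probability $O(s)$, and the logarithm is zero elsewhere.

Under $P'$, the log likelihood ratio $\log(dP'/dP)$ is a sum of independent terms bounded by $C/D$. Its variance is at most $Cns(t/s)^2=C/D^2$. Its mean obeys the same bound, because the Kullback–Leibler divergence is at most the chi-squared divergence. By Bernstein's inequality,

$$P'(dP'/dP>2)\le e^{-cD}.$$

Together with (16), this gives

$$P(A_\lambda)\le P'(W_\lambda)\le2P(W_\lambda)+e^{-cD}.$$

Any one data set belongs to at most $C$ of the sets $W_\lambda$, since only boundedly many grid points lie within $Rs$ of $\lambda(x(\hat u))$. Summing over the grid,

$$\sum_\lambda P(A_\lambda)\le2C+n^{O(1)}e^{-cD}.$$

This proves (14), and with it the theorem. □
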